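# Optimal unbiased estimation for continuous fields of measurements with non-linear observation equations

Claude

*Autonomous unpublished manuscript*

## Summary

The Gauss–Markov theorem for fields observed in Gaussian white noise is extended to non-linear observation equations, with non-linear unbiased estimators admitted as competitors.

For an arbitrary observation operator, a linear functional of the signal either has no uniformly best unbiased estimator or has a linear one. This holds among estimators whose variance is finite at every signal, and it extends to Hilbert–Schmidt polynomial functionals.

For smooth operators, a Hilbert–Schmidt condition on the curvature gives a sufficient criterion for existence and a variance bound that can exceed the linearized one.

For a well-posed linear model supplemented by quadratic fields with bounded differential, the criterion is also necessary, and the bound is attained in the limit of small noise.

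Examples include an exact smoothness threshold for polynomial observations of a periodic field, gravity intensity data and image analysis.

## 1. Introduction

We first recall the linear scheme and describe what changes when linearity is dropped.

A finite family of fields of measurements, reduced to equal weight, can be written in the weak form

$$Y(f)=\langle f,y\rangle+\varepsilon W(f),\qquad f\in H,\qquad y=\Phi(x),\quad x\in X. \tag{1.1}$$

Here $H$ is a real separable Hilbert space, $W(f)$ is the Wiener integral of $f$, and $\varepsilon>0$ is known. We call $y$ the signal and $M=\Phi(X)$ the model. In this normalization the main result of Sansò and Sona (1995, (3.34)–(3.35)) reads as follows.

**Theorem 1.1 (Sansò and Sona).** *Let $\Phi=A$ be a bounded injective linear operator from a Hilbert space $H_X$ into $H$, with closed range $\mathcal R_A$. Among linear unbiased estimators of $\langle g,x\rangle$ there is exactly one of least variance. It is $Y(f)$ with $f=A(A^*A)^{-1}g$, and its variance is $\varepsilon^2\langle g,(A^*A)^{-1}g\rangle$.*

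Their paper ends with two questions: how to treat non-linear equations, and in what sense a linearized problem approximates the true one. The second question is delicate even in a simple case.

**Example 1.1.** Observe the two fields $x(t)$ and $x(t)^2$ on the unit circle with $\varepsilon=1$, and estimate $\int x\,dt$. The first field alone gives variance $1$. Linearizing at $x\equiv1$ promises variance $1/5$.

Now let $x$ be constant on $r$ equal cells, and let $Y_{1i},Y_{2i}$ be the cell averages of the data. The redundancy is expressed by the zero-mean statistic $r^{-1}\sum_i(Y_{2i}-Y_{1i}^2+r)$. At $x\equiv1$ it has variance $5+2r$ and covariance $-2$ with the linear estimator. It therefore lowers the variance only to $1-4/(5+2r)$, which tends to $1$. Theorem 4.1 will show that in the continuous model no unbiased estimator has variance below $1$.

Call an estimator *optimal* if it has the least variance, at every $x$, among all estimators with the same mean on $M$. We prove the following.

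1. **Form of the solution (Theorem 3.1).** Let $\Phi$ be arbitrary, and consider estimators with finite variance at every $y\in H$. In this class, an optimal estimator of a Hilbert–Schmidt polynomial of the signal is a Wiener polynomial of no higher degree. For a linear functional it is the Gauss–Markov estimator of the affine hull of $M$.
2. **Existence (Theorem 3.2).** For smooth $\Phi$ with bounded differential, an unbiased estimator can exploit only those normal directions along which the curvature of $M$ is Hilbert–Schmidt. This yields an existence criterion and a variance bound, and contains Theorem 1.1.
3. **Complete solution (Theorem 3.3).** Supplement the model of Theorem 1.1 by quadratic fields with bounded differential, or by polynomial fields satisfying a stated bound on their lower derivatives. We determine all optimal estimators, and the least variance as $\varepsilon\to0$.
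4. **A threshold (Theorem 4.1).** On the $n$-torus, let the linear data be equivalent to $m$ derivatives of $x$, and add a polynomial of degree $p\ge2$ in $x(t)$. Non-constant optimal estimators exist exactly when $m\le\frac n2(1-\frac1p)$.

**Remark 1.1 (earlier work).** In linear Gaussian models, optimality among all unbiased estimators is classical (Lehmann and Scheffé 1950; Parzen 1961). For general models, Barankin (1949) characterized estimators that are best at one point; see also Jung et al. (2012). Abstract theories of uniform optimality go back to Bahadur (1957); see Kagan and Malinovsky (2015).

The closest explicit results concern finite-dimensional exponential families. Kagan and Palamodov (1967), building on Wijsman (1958), treated polynomial constraints, and Unni (1978) treated algebraic and analytic ones. Recently Boguslavskaya (2026, §6) classified, in polynomial models with restricted means, the estimators that are optimal among polynomial competitors, and gave a condition for optimality among all competitors. Step 4 in the proof of Theorem 3.1 and the differential equation (3.8) below belong to this circle of ideas. In Theorem 3.1, however, $M$ is any subset of a Hilbert space, and polynomiality of the estimator is a conclusion. The curvature condition is vacuous in finite dimensions.

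Hilbert–Schmidt derivatives also appear in the asymptotic theory of possibly biased estimators (Ibragimov et al. 1986; compare Koltchinskii and Zhilova 2018). Information bounds are known to be unattainable without enough smoothness (Ritov and Bickel 1990), and the information itself may vanish (Nickl and Paternain 2021). Our obstruction holds at every noise level, for infinitely smooth unknowns, and when the linearized problem is well posed.

## 2. Estimators and Wiener measures

This section translates statements about estimators into statements about their mean values. We take $\varepsilon=1$ unless it is displayed, since the data can be divided by $\varepsilon$.

Let $P_y$ be the law of $Y$ when the signal is $y$. An *estimator* is a measurable function $T$ of $Y$ with finite variance at every $y\in M$. It is *regular* if its variance is finite at every $y\in H$. It is *null* if its mean vanishes on $M$. We write $T_h$ for $T$ evaluated at the shifted data $Y+h$.

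We use three standard facts (Janson 1997).

* The Cameron–Martin formula:
$$dP_y=e_y\,dP_0,\qquad e_y=\exp\big(Y(y)-\tfrac12\|y\|^2\big),\qquad E_yT_h=E_{y+h}T. \tag{2.1}$$
* For a closed subspace $L\subset H$, the $e_u$ with $u\in L$ span a dense subspace of the square integrable functions of $Y|_L$, under each $P_y$.
* Each $Z\in L^2(P_0)$ has a unique expansion $\sum_jI_j(z_j)$ in multiple Wiener integrals, with symmetric kernels $z_j$ in the Hilbert tensor power $H^{\otimes j}$. Moreover $E_0[I_j(a)I_l(b)]=\delta_{jl}\,j!\langle a,b\rangle$ and $e_h=\sum_jI_j(h^{\otimes j})/j!$.

By (2.1) and Hölder's inequality, a finite moment of order greater than $2$ at one signal already makes an estimator regular.

Put $\hat T(y)=E_yT$. If $E_\theta T^2<\infty$ and $T_\theta=\sum I_j(t_j)$, then
$$\hat T(\theta+h)=E_0[T_\theta e_h]=\sum_j\langle t_j,h^{\otimes j}\rangle .$$
Hence $\hat T$ determines $T$. For $S,T\in L^2(P_\theta)$ we obtain

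$$T_\theta=\sum_j\frac{I_j(D^j\hat T(\theta))}{j!},\qquad E_\theta[TS]=\sum_j\frac{\langle D^j\hat T(\theta),D^j\hat S(\theta)\rangle}{j!}. \tag{2.2}$$

With the noise level restored,

$$\operatorname{Var}_\theta T=\sum_{j\ge1}\frac{\varepsilon^{2j}}{j!}\|D^j\hat T(\theta)\|^2. \tag{2.3}$$

Let $\mathcal F$ be the class of functions $F(y)=\sum_j\langle t_j,y^{\otimes j}\rangle$ with symmetric $t_j\in H^{\otimes j}$ and $\|t_j\|^{1/j}\to0$. For each small $\delta>0$ we have $\|t_j\|\le C_\delta\delta^j$, so the $r$-th Taylor coefficient of $F$ at $\theta$ has norm at most $C_\delta\delta^r(1-\delta\|\theta\|)^{-r-1}$. It follows that:

* $\mathcal F$ is stable under translations and directional derivatives, and contains every $\hat T$;
* each $D^rF(\theta)$ belongs to $H^{\otimes r}$, that is, it is a Hilbert–Schmidt (HS) tensor;
* each $F\in\mathcal F$ is weakly sequentially continuous, being on every ball a uniform limit of polynomials in finitely many coordinates.

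Finite sums in $\mathcal F$ are called *HS polynomials*. They form an algebra. They are exactly the mean functions of the *Wiener polynomials* $\sum_{j\le d}I_j(t_j)$, all of which are regular.

Minimizing $\operatorname{Var}_\theta(T+sU)$ over $s$ gives the classical criterion: $T$ is optimal if and only if

$$E_\theta[TU]=0\qquad\text{for all null }U\text{ and all }\theta\in M. \tag{2.4}$$

The same criterion holds within the class of regular estimators. An optimal null estimator is zero, so optimal estimators are unique.

**Lemma 2.1.** *Let $L$ be a closed subspace and $U$ an estimator with $\hat U=0$ on $M+L$. Then $E_\theta[SU]=0$ for every $\theta\in M$ and every estimator $S$ that is a function of $Y|_L$.*

*Proof.* For $u\in L$ we have $E_\theta[e_uU]=e^{\langle u,\theta\rangle}\hat U(\theta+u)=0$. Now use the density of the exponentials. ∎

Call a closed subspace $L$ *free* if every $F\in\mathcal F$ that vanishes on $M$ also vanishes on $M+L$. By Lemma 2.1 and (2.4), **if $L$ is free, every estimator that is a function of $Y|_L$ is optimal.**

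## 3. Optimal non-linear estimation

We begin with no hypothesis on $\Phi$ and add structure gradually.

Let $H_M$ be the closed span of $M-M$. A target $\psi(x)=\langle f,\Phi(x)\rangle+c$ will be called *linear*. Changing $c$ if necessary, we may replace $f$ by its projection $f_\psi$ on $H_M$, which is determined by $\psi$. The best linear estimator is then

$$T^*=Y(f_\psi)+c. \tag{3.1}$$

Let $\mathcal O$ be the vector space of regular estimators that are optimal among regular estimators, and put

$$L=\{u\in H:\ Y(u)\in\mathcal O\}.$$

By (2.4), $L$ is a closed subspace. It lies in $H_M$, because for $\nu\perp H_M$ the variable $Y(\nu)$ differs from a null estimator by a constant.

**Theorem 3.1.** *Let $\Phi$ be any map into $H$, and let $\psi=Q\circ\Phi$ with $Q$ an HS polynomial of degree at most $d$. If $T\in\mathcal O$ is unbiased for $\psi$, then $T$ is a Wiener polynomial of degree at most $d$ in $Y|_L$. Conversely, every regular function of $Y|_L$ belongs to $\mathcal O$.*

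*In particular, a linear target has an unbiased estimator in $\mathcal O$ if and only if $f_\psi\in L$, and that estimator is (3.1).*

*Proof. Step 1: $\mathcal O$ is invariant under all shifts, including those that leave the model.* Let $U$ be regular and null, and let $h\in H$. Put $U'=e_hU_{-h}$. It is regular, since $E_y[U'^2]$ is a constant multiple of $E_{y+h}[U^2]$. For regular $S$, (2.1) gives

$$E_\theta[SU']=e^{\langle h,\theta\rangle}E_\theta[S_hU].$$

Taking $S=1$ shows that $U'$ is null. Taking $S\in\mathcal O$ then gives $E_\theta[S_hU]=0$ on $M$. Thus $S_h\in\mathcal O$.

*Step 2: the degree.* We use induction on $d$. If $d=0$, then $T-Q$ is null and lies in $\mathcal O$, so it is zero.

Let $d\ge1$, and let $R$ be the Wiener polynomial with $\hat R=Q$. Then $T-R$ is regular and null. Let $\Pi$ be the orthogonal projection of $L^2(P_0)$ onto the closure of $\mathcal O$. For $S\in\mathcal O$ and $\theta\in M$, Step 1 gives

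$$0=E_\theta[S_{-\theta}(T-R)]=E_0[S(T_\theta-R_\theta)].$$

Since $T_\theta\in\mathcal O$, this means

$$T_\theta=\Pi R_\theta\qquad(\theta\in M), \tag{3.2}$$

with the same projection for all $\theta$.

Fix $h\in H$. Constants belong to $\mathcal O$, so $Z=\Pi(e_h-1)$ has mean zero under $P_0$. Write $Z=\sum_{j\ge1}I_j(z_j)$. By (3.2) and (2.2), for $\theta\in M$,

$$E_\theta[T_h-T]=E_0[T_\theta(e_h-1)]=E_0[R_\theta Z]=\sum_{j=1}^d\langle D^jQ(\theta),z_j\rangle .$$

The last expression is an HS polynomial in $\theta$ of degree at most $d-1$. Since $T_h-T\in\mathcal O$, the induction hypothesis shows that $\hat T(\cdot+h)-\hat T$ has degree at most $d-1$ on all of $H$. Thus $D^d\hat T(h)=D^d\hat T(0)$ for every $h$, and $T$ is a Wiener polynomial of degree at most $d$.

*Step 3: the converse.* Let $u\in L$, and let $U$ be regular and null. Then $Y(u)U$ is null by (2.4). It is regular by (2.1) and the inequality $s^2\le e^s+e^{-s}$.

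By iteration, $E_\theta[Y(u)^lU]=0$ for all $l$ and all $\theta\in M$. The exponential series converges in $L^2(P_\theta)$, so $\hat U(\theta+u)=0$. Lemma 2.1 now proves the converse.

*Step 4: dependence on $Y|_L$.* Write $T=\sum_{j\le d}I_j(t_j)$ with $d\ge1$. Its iterated difference in directions $h_1,\dots,h_{d-1}$ belongs to $\mathcal O$. Up to a constant this difference equals $Y(u)$, where $u=d!\,t_d[h_1,\dots,h_{d-1},\cdot\,]$. Hence $u\in L$, and by symmetry $t_d\in L^{\otimes d}$.

Thus $I_d(t_d)$ is a function of $Y|_L$, and it lies in $\mathcal O$ by Step 3. Subtract it and repeat. The last assertion follows from $L\subset H_M$. ∎

**Remark 3.1.** Some restriction on the target is needed. Take $H=\mathbb R^2$ and $\Phi(x)=(x,e^x)$. The null estimator $Y_2-e^{Y_1-1/2}$ has covariance $u_2-u_1e^x$ with $Y(u)$, so $L=0$. However, the mean function of any null estimator is entire and vanishes at all complex points $(z,e^z)$, in particular at $(x\pm2\pi i,e^x)$. Therefore $\cos2\pi Y_1$ satisfies (2.4) and is optimal. Periodic optimal estimators also occur in location families (Bondesson 1975).

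We next look for a criterion that can be checked on $\Phi$ itself. Let $V$ be a real pre-Hilbert space. Let $X\subset V$ meet every finite-dimensional affine subspace in an open set, and let $\Phi$ be smooth on these sets. For a $j$-linear form $b$ on $V$ put

$$\|b\|_{HS}^2=\sup\sum_{i_1,\dots,i_j}b(v_{i_1},\dots,v_{i_j})^2,$$

the supremum being over finite orthonormal systems.

At a point $x$, write $b_j(\nu)=\langle\nu,D^j\Phi(x)\rangle$ for $\nu\in H$. Call an integer $k\ge2$ *admissible at $x$* if, for some constant $C$,

$$\|b_j(\nu)\|_{HS}\le C\|\nu\|\qquad(\nu\in H,\ 1\le j<k). \tag{3.3}$$

In particular, $k=2$ is admissible exactly when $D\Phi(x)$ is bounded. Choose an admissible $k$ at each $x$, and define

$$\mathcal N_x=\{\nu\in H:\ b_1(\nu)=0,\ \|b_k(\nu)\|_{HS}<\infty\},\qquad L_0=\bigcap_{x\in X}\mathcal N_x^\perp. \tag{3.4}$$

For $k=2$, $\mathcal N_x$ consists of the normals along which the second fundamental form of the model is HS. No regularity of the estimators is assumed from here on.

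**Theorem 3.2.** *Under these hypotheses:*

*(a) Every unbiased estimator $T$ of a linear target $\psi=\langle f,\Phi\rangle+c$ satisfies*

$$\operatorname{Var}_xT\ \ge\ \varepsilon^2\operatorname{dist}(f,\mathcal N_x)^2. \tag{3.5}$$

*(b) The space $L_0$ is free. In particular, if $f_\psi\in L_0$, then (3.1) is the unique optimal estimator of $\psi$, and its variance is $\varepsilon^2\|f_\psi\|^2$.*

*Proof.* We claim that

$$F\in\mathcal F,\quad F=0\text{ on }M\quad\Longrightarrow\quad\nabla F(\Phi(x))\in\mathcal N_x. \tag{3.6}$$

Put $\theta=\Phi(x)$ and $\nu=\nabla F(\theta)$. Differentiating $F\circ\Phi=0$ once gives $b_1(\nu)=0$. Differentiating $k$ times gives

$$-b_k(\nu)[v_1,\dots,v_k]=\sum_\pi D^rF(\theta)\big[D^{|\pi_1|}\Phi(x)[v_{\pi_1}],\dots,D^{|\pi_r|}\Phi(x)[v_{\pi_r}]\big].$$

The sum runs over partitions of $\{1,\dots,k\}$ into $r\ge2$ blocks $\pi_1,\dots,\pi_r$, so every block has fewer than $k$ elements.

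Restrict the arguments to a finite-dimensional subspace $V_0\subset V$. By (3.3), each $b_j$ with $j<k$ is then an operator $H\to V_0^{\otimes j}$ of norm at most $C$. Up to a permutation of its arguments, the term indexed by $\pi$ is

$$(b_{|\pi_1|}\otimes\dots\otimes b_{|\pi_r|})\,D^rF(\theta).$$

Its HS norm is at most $C^r\|D^rF(\theta)\|$, whatever $V_0$ is. This proves (3.6).

For (a), apply (3.6) to $\hat T-\langle f,\cdot\rangle-c$. We get $\nabla\hat T(\theta)\in f+\mathcal N_x$, and the first term of (2.3) gives (3.5).

For (b), let $u\in L_0$ and let $F\in\mathcal F$ vanish on $M$. By (3.6), $\partial_uF$ vanishes on $M$, and it again belongs to $\mathcal F$. Hence all $\partial_u^lF$ vanish on $M$. The entire function $s\mapsto F(\theta+su)$ is therefore zero for each $\theta\in M$. ∎

**Remark 3.2.** For $\Phi=A$ we have $\mathcal N_x=\mathcal R_A^\perp$ and $L_0=\mathcal R_A$, which gives Theorem 1.1. In general, applying Gauss–Markov theory to the linearized equations gives the variance $\varepsilon^2\operatorname{dist}(f,\ker b_1)^2$. This is the Cramér–Rao bound. Since $\mathcal N_x\subset\ker b_1$, the bound (3.5) is never smaller.

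We now turn to a class in which both parts of Theorem 3.2 are exact. Let $A:H_X\to H_1$ be as in Theorem 1.1. Give $H_X$ the norm $\|Ax\|$, so that $A^*A=I$. Let $X=V$ be a dense linear subspace of $H_X$, and add further fields:

$$\Phi(x)=(Ax,N(x))\in H=H_1\oplus H_2. \tag{3.7}$$

Assume that $N$ is a polynomial map of degree at most $k$, with coefficients that may be unbounded multilinear maps on $V$. Assume also that $k$ is admissible at every $x$. For quadratic $N$ and $k=2$, this asks only that each $DN(x)$ be bounded.

The form $D^kN$ does not depend on $x$. Put

$$\mathcal K=\{\nu_2\in H_2:\ \langle\nu_2,D^kN\rangle\text{ is HS}\}.$$

Let $B_x$ be $DN(x)$ followed by the projection onto the closure of $\mathcal K$. For $g\in H_X$ define

$$v_x=(I+B_x^*B_x)^{-1}g,\qquad f_x=(Av_x,B_xv_x).$$

These are the normal equations of the linearized problem, after the part of the new fields orthogonal to $\mathcal K$ has been discarded.

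**Theorem 3.3.** *For the model (3.7) under these assumptions:*

*(a) An estimator is optimal if and only if it is a function of $Y|_{L_0}$. Here $L_0$ is the set of pairs $(Av,u_2)$, $v\in H_X$, such that the projection of $u_2$ on $\overline{\mathcal K}$ equals $B_xv$ for every $x\in V$.*

*(b) The functional $\langle g,x\rangle$ has an optimal estimator if and only if $f_x$ does not depend on $x$. That estimator is $Y(f_x)$ plus a constant.*

*(c) Let $\mathcal V_\varepsilon(x)$ be the infimum of the variances at $x$ of the unbiased estimators of $\langle g,x\rangle$. Then*

$$\mathcal V_\varepsilon(x)\ge\varepsilon^2\langle g,v_x\rangle,\qquad\lim_{\varepsilon\to0}\varepsilon^{-2}\mathcal V_\varepsilon(x)=\langle g,v_x\rangle .$$

*Proof.* Let $\nu_2\in\mathcal K$. By (3.3) at $x=0$ and the definition of $\mathcal K$, all Taylor coefficients of $\langle\nu_2,N(x)\rangle$ are HS. So this function extends to an HS polynomial $\rho$ on $H_X$. For $\mu\in\mathcal R_A^\perp$, the HS polynomial

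$$\Gamma(y)=\langle\mu,y_1\rangle+\langle\nu_2,y_2\rangle-\rho(A^*y_1)$$

vanishes on $M$. Its gradient at $\Phi(x)$ is $(\mu-AB_x^*\nu_2,\ \nu_2)$. By (3.4), these gradients make up exactly $\mathcal N_x$.

Hence $\mathcal N_x^\perp$ consists of the pairs $(Av,u_2)$ for which $u_2$ projects to $B_xv$. This gives the stated form of $L_0$.

The target equals $\langle f^0,\Phi(x)\rangle$ with $f^0=(Ag,0)$. We have $f_x\in\mathcal N_x^\perp$, and for $(Av,u_2)\in\mathcal N_x^\perp$,

$$\langle f_x,(Av,u_2)\rangle=\langle v_x,v\rangle+\langle B_xv_x,B_xv\rangle=\langle g,v\rangle=\langle f^0,(Av,u_2)\rangle .$$

Thus $f_x$ is the projection of $f^0$ on $\mathcal N_x^\perp$, and $\operatorname{dist}(f^0,\mathcal N_x)^2=\langle g,v_x\rangle$.

*(c)* The inequality is (3.5). The Wiener polynomial with mean function $\langle f^0,\cdot\rangle-\Gamma$ is unbiased. By (2.3) its variance at $x$ is

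$$\varepsilon^2\|f^0-\nabla\Gamma(\Phi(x))\|^2+O(\varepsilon^4).$$

Let $\varepsilon\to0$, and then take the infimum over $\Gamma$.

*(a)* Sufficiency is Theorem 3.2(b). For necessity, let $T$ be optimal, and fix $\Gamma$, $\theta\in M$ and $h\in H$. For each $l\ge0$, the function $\Gamma(y)\langle h,y-\theta\rangle^l$ is the mean of a null Wiener polynomial. So (2.4) and (2.2) give

$$\sum_{i=1}^k\frac1{i!}\big\langle D^i\Gamma(\theta)\otimes h^{\otimes l},\,D^{i+l}\hat T(\theta)\big\rangle=0.$$

Summing over $l$ with weights $1/l!$, we obtain

$$\sum_{i=1}^k\frac1{i!}\big\langle D^i\Gamma(\Phi(x)),\,D^i\hat T(y)\big\rangle=0\qquad(x\in V,\ y\in H). \tag{3.8}$$

Let $J$ be the closed span of the vectors $\nabla\hat T(y)$, $y\in H$, and let $\Pi_J$ be the projection onto $J$. Every $D^i\hat T(y)$ lies in $J^{\otimes i}$, so in (3.8) we may replace $D^i\Gamma$ by $\Pi_J^{\otimes i}D^i\Gamma$.

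Now $\Pi_J\nabla\Gamma(y)=w(A^*y_1)$, where

$$w(x)=\Pi_J\big(\mu-A\nabla\rho(x),\ \nu_2\big)$$

is a continuous $J$-valued polynomial on $H_X$. Suppose $w\ne0$, and let $w_\delta$ be its leading homogeneous part, of degree $\delta$.

For $i\ge2$, the tensor $\Pi_J^{\otimes i}D^i\Gamma(\Phi(x))$ depends linearly on $D^{i-1}w(x)$. It is therefore zero or of degree less than $\delta$ in $x$. The part of (3.8) of degree $\delta$ reads

$$\langle w_\delta(x),\nabla\hat T(y)\rangle=0\qquad\text{for all }y.$$

Hence $w_\delta(x)\in J\cap J^\perp=0$ for all $x\in V$, which is a contradiction since $V$ is dense.

So $w=0$ for every $\Gamma$. This says that $J\perp\mathcal N_x$ for every $x$, that is, $J\subset L_0$. By (2.2), $T$ is a function of $Y|_{L_0}$.

*(b)* Let $T$ be optimal for $\langle g,x\rangle$. Since $L_0$ is free, $\hat T=\langle f^0,\cdot\rangle$ on $M+L_0$. By (a), $\hat T(y)$ depends only on the projection of $y$ on $L_0$. Thus $\hat T$ is affine, and $T=Y(f)+c$ with $f\in L_0$. By (3.6), $f-f^0\in\mathcal N_x$, so $f=f_x$ for every $x$.

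Conversely, suppose $f_x=f$ for all $x$. Then $f\in L_0$. Also $f-f^0$ lies in the closure of $\mathcal N_x$, so it is orthogonal to the range of $D\Phi(x)$ for every $x$. Hence $\langle f-f^0,\Phi(x)\rangle$ is constant, and Theorem 3.2(b) applies. ∎

## 4. Examples

We consider non-linear counterparts of the three applications discussed by Sansò and Sona.

### Example 4.1: a field and a function of its values

Let $V=C^\infty(\mathbb T^n)$, and let $\|Ax\|$ be equivalent to the Sobolev norm of order $m\ge0$. Periodic range and range-rate data correspond to $n=m=1$.

Add the field $N(x)=\varphi\circ x\in H_2=L^2(\mathbb T^n)$, where $\varphi$ is smooth and not affine. Let $p$ be the degree of $\varphi$, with $p=\infty$ if $\varphi$ is not a polynomial.

**Theorem 4.1.**

*(a) Suppose $m<n/2$ and $m\le\frac n2(1-\frac1p)$. Then every $\langle g,x\rangle$ has an optimal estimator. It is the estimator of Theorem 1.1 computed from the linear data alone, with variance $\varepsilon^2\|g\|^2$.*

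*(b) Suppose $p<\infty$ and $m>\frac n2(1-\frac1p)$. Then no non-constant functional of $x$ has an optimal estimator. At each $x$, the least variance of unbiased estimators of $\langle g,x\rangle$ is asymptotic to the linearized variance as $\varepsilon\to0$.*

*Proof.* The differential $DN(x)v=\varphi'(x)v$ is bounded. For $j\ge2$,

$$b_j(\nu)[v_1,\dots,v_j]=\int w\,v_1\cdots v_j\,dt,\qquad w=\nu_2\,\varphi^{(j)}(x).$$

Let $w_\eta$ be the Fourier coefficients of $w$, and put $a(\xi)=(1+|\xi|^2)^{-m}$ on $\mathbb Z^n$. In the Fourier basis, up to constants coming from the equivalence of norms,

$$\|b_j(\nu)\|_{HS}^2\asymp\sum_\eta|w_\eta|^2\sigma_j(\eta),\qquad\sigma_j(\eta)=\sum_{\xi_1+\dots+\xi_j=\eta}a(\xi_1)\cdots a(\xi_j).$$

If $m>\frac n2(1-\frac1j)$, then $a\in\ell^{j/(j-1)}$, and Young's convolution inequality shows that $\sigma_j$ is bounded. In this case $\|b_j(\nu)\|_{HS}\le C\|\nu\|$.

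If $m\le\frac n2(1-\frac1j)$, fix $\eta$ and take $\xi_1,\dots,\xi_{j-1}\in[R,2R)^n$ with $R$ a large power of $2$. These terms contribute at least $cR^{(j-1)n-2mj}\ge c$ to $\sigma_j(\eta)$, with $c>0$ independent of $R$. So $\sigma_j(\eta)=\infty$ for every $\eta$, and $b_j(\nu)$ is HS only if $w=0$.

For (a), let $k\ge2$ be the least integer with $m\le\frac n2(1-\frac1k)$. Then $k$ is admissible and $k\le p$. Choose an open interval on which $\varphi^{(k)}$ has no zero, and consider the submodel of fields with values in that interval.

In this submodel $\mathcal N_x=\mathcal R_A^\perp\oplus0$. By Theorem 3.2(b), any $F\in\mathcal F$ that vanishes on the submodel vanishes on all of $\mathcal R_A\oplus H_2$. This subspace contains $M$, so it is free for the full model. It also contains $(Ag,0)$, which proves (a).

For (b), Theorem 3.3 applies with $k=p$ and $\mathcal K=H_2$. If $(Av,u_2)\in L_0$, then $u_2=\varphi'(x)v$ for every $x$. Two constant fields with different values of $\varphi'$ give $v=0$. Thus $L_0=0$, and Theorem 3.3(a) and (c) conclude the proof. ∎

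In case (a) the linearized variance is strictly below $\varepsilon^2\|g\|^2$ whenever $\varphi'(x)g\ne0$, and no unbiased estimator realizes any part of this gain. For $n=3$ and $m=1$, observing $x^2$ gives the full linearized gain in the small-noise limit, while observing $x^3$ gives none. The exponent in Theorem 4.1 is the familiar threshold for the existence of Wick powers of a Gaussian field (compare Dobrushin 1979).

### Example 4.2: intensity of gravity

Take a periodic flat earth $\mathbb T^2$. Let $x$ be the gravity disturbance at ground level, smooth and of zero mean. The gradient of the anomalous potential at height $z\ge0$ is $G_zx$, where $G_z$ has the Fourier multiplier $e^{-|\xi|z}(i\xi/|\xi|,-1)$.

Assume that $\|Ax\|$ is equivalent to the $L^2$ norm. This is so for ground data combined with satellite gradiometry. Add the squared intensity $N(x)=|\gamma+G_zx|^2$, with $\gamma$ a constant vector.

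The differential $DN(x)v=2(\gamma+G_zx)\cdot G_zv$ is bounded, so Theorem 3.3 applies with $k=2$. The entry of $\langle\nu_2,D^2N\rangle$ at the frequencies $(\xi,\eta-\xi)$ is

$$2\,(\nu_2)_{-\eta}\;e^{-(|\xi|+|\xi-\eta|)z}\Big(1+\frac{\xi\cdot(\xi-\eta)}{|\xi|\,|\xi-\eta|}\Big).$$

For $z=0$, this tends to $4(\nu_2)_{-\eta}$ as $\xi\to\infty$. Hence $\mathcal K=0$. Every $\langle g,x\rangle$ has an optimal estimator, which ignores the intensity data.

For $z>0$, the entries are square summable, so $\mathcal K=H_2$ and the linearized variance is reached as $\varepsilon\to0$. If $(Av,u_2)\in L_0$, then $G_zx\cdot G_zv=0$ for all $x$. Letting $x\to v$ gives $v=0$. Thus no non-constant optimal estimator exists.

### Example 4.3: pointwise equations and image analysis

Let $\Omega$ be a closed cube, $\Sigma$ a compact metric space, and $\varphi:\Omega\times\Sigma\to\mathbb R^q$ continuous. Let $X$ consist of all measurable maps $\Omega\to\Sigma$, and put

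$$\Phi(x)(t)=\varphi(t,x(t)),\qquad H=L^2(\Omega;\mathbb R^q).$$

For instance, $x$ may be the height of a terrain with known continuous grey density $G$, seen from centres $c_i$ at altitude $z$. With the projection geometry of Sansò and Sona (1995, (4.39)), the images are $\varphi_i(t,s)=G(t-s(t-c_i)/z)$.

**Theorem 4.2.** *In this model every functional that has an unbiased estimator has an optimal one. If $\psi(x)=\int_\Omega\chi(t,x(t))\,dt$, with $\chi$ continuous, has an unbiased estimator, then $\psi$ is a linear target and its optimal estimator is (3.1).*

*Proof.* We use the classical relaxation by rapid oscillation. Take $x_1,\dots,x_r\in X$ and convex weights $\lambda_1,\dots,\lambda_r$. Cut $\Omega$ into $l$ equal slabs, and divide each slab in the proportions $\lambda_i$. Let $x^l$ equal $x_i$ on the $i$-th part of each slab. As $l\to\infty$,

$$\Phi(x^l)\rightharpoonup\sum_i\lambda_i\Phi(x_i),\qquad\psi(x^l)\to\sum_i\lambda_i\psi(x_i).$$

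By weak sequential continuity, any $F\in\mathcal F$ that vanishes on $M$ vanishes on its convex hull. By analyticity it vanishes on the affine hull, and by continuity on $M+H_M$. So $H_M$ is free.

The likelihood ratios within the model are functions of $Y|_{H_M}$, so this statistic is sufficient. Conditioning an unbiased estimator on it therefore gives an optimal one.

Finally, let $T$ be unbiased for $\psi$. The two limits above show that $\hat T$ is affine along the segment from $\Phi(x_0)$ to $\Phi(x)$. Hence

$$\psi(x)=\psi(x_0)+\big\langle\nabla\hat T(\Phi(x_0)),\,\Phi(x)-\Phi(x_0)\big\rangle .$$

So $\psi$ is linear, and (3.1) is optimal because $H_M$ is free. ∎

## 5. Conclusions

For a linear functional of the signal, non-linear observation equations produce no new regular optimal estimator. Either the Gauss–Markov estimator of the affine hull is optimal, or no regular estimator is.

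For the polynomial models of Theorem 3.3, existence is decided by a modified system of normal equations, in which only the components of the data with Hilbert–Schmidt curvature are kept. The same system gives the true small-noise variance. Ordinary linearization can therefore understate the error of every unbiased estimator.

The limits of the theory are these. It concerns exactly unbiased estimators under Gaussian white noise, and biased estimators that use prior smoothness bounds may do better. Theorem 3.1 assumes finite variance at signals outside the model, and we do not know whether this can be dropped in general. The criterion of Theorem 3.2 is proved necessary only for the models of Theorem 3.3. In Example 4.1, non-polynomial $\varphi$ with $m\ge n/2$ is not covered.
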